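# STEP-SIZE ARITHMETIC AND THE GENERALIZATION OF signSGD: FROM NESTED STEPS TO THOMAE'S FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sign-based optimizers move every coordinate by exactly the current step size. A recent stability analysis of Gaussian signSGD exploits this by assuming that each step size is an integer multiple of the next. We ask whether generalization can really depend on such an arithmetic property. For separable convex losses, we show that the assumption can be dropped. For convex losses with diagonally dominant Hessians, which include softmax and pairwise losses, arithmetic governs the worst case. We determine the worst-case generalization error of clean signSGD on this class, up to an absolute constant, for every sample size $n$ and every schedule whose steps at most double between iterations. The answer is an explicit formula in the divisibility relations among the steps. Rounding a decreasing schedule to powers of two can improve it by a factor of order $n$. When the step size is divided once by $\gamma$, the normalized worst-case error converges to one minus Thomae's function of $\gamma$, which is discontinuous at every rational number. Gaussian noise does not erase the effect. At every fixed noise level, over many epochs, integer $\gamma$ guarantees error $\mathcal O(T/n)$ after $T$ steps, whereas every other $\gamma$ admits error $\Omega(T/\sqrt n)$ in two dimensions.

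## 1 INTRODUCTION

SignSGD keeps one bit of each gradient coordinate, which makes it cheap to store and to communicate (Bernstein et al., 2018). The same feature makes its generalization hard to analyze. The classical argument for SGD rests on the non-expansiveness of a gradient step on a smooth convex loss (Hardt et al., 2016). A sign step can instead send two arbitrarily close points far apart.

Anonymous (2026) overcomes this difficulty for Gaussian signSGD, which adds noise before taking signs. If the steps are *nested*, meaning $\eta_t/\eta_{t+1}\in\mathbb N$, then the difference between two coupled runs stays on a lattice. On that lattice the update is non-expansive for separable convex losses, and the generalization error is $\mathcal O(\sum_t\eta_t/n)$.

This hypothesis allows the learning rate to be divided by $2$ or $3$, but not by $2.5$. It raises a natural question: **is divisibility only a device of the proof, or does the generalization of signSGD depend on the arithmetic of its learning rates?**

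The answer depends on whether the coordinates interact. Without interaction, divisibility is unnecessary. With interaction, it determines the worst case, because a coordinate that is pulled toward a slightly higher one can overshoot it by a fraction of a step. The two then exchange roles, and one training example can set off a drift that lasts for the rest of training. Nested steps leave no fraction by which to overshoot.

Table 1: Generalization bounds for signSGD. DD means diagonally dominant, and $\Lambda_n$ is given in Definition 3. Problem constants are omitted.

| Algorithm | Reference | Losses | Steps | Bound |
|---|---|---|---|---|
| Clean | Huang et al. (2026) | Smooth, nonzero gradient entries at least $\tau$ in magnitude | Constant | $\mathcal O(1/(n\tau^T))$ |
| Gaussian | Anonymous (2026) | Separable or weighted-dominant convex | Nested | $\mathcal O(\sum_t\eta_t/n)$ |
| Both | Theorem 1 | Separable convex | Nonincreasing | $\mathcal O(\sum_t\eta_t/n)$ |
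| Both | Theorem 2 | DD | Arbitrary | $\mathcal O(\Lambda_n)$ |
| Clean | Theorem 3 | DD | $\eta_{t+1}\le2\eta_t$ | $\Omega(\Lambda_n)$ |
| Clean | Theorem 4 | DD | Step decay | Exact limit |
| Gaussian | Theorem 5 | DD, $d=2$ | One non-integer drop | $\Omega(T/\sqrt n)$ |

We make three contributions.

1. We prove a dimension-free generalization bound for clean and Gaussian signSGD on diagonally dominant losses, for every schedule. For separable losses, we remove the nesting assumption.
2. We prove a matching lower bound for clean signSGD. For step decay we find the exact asymptotic constant, which is a sum involving greatest common divisors.
3. We show that integer and non-integer decay factors give different rates in $n$ at every fixed level of Gaussian noise.

## 2 RELATED WORK

**Sign-based optimization.** Bernstein et al. (2018) analyze the convergence of signSGD, and Karimireddy et al. (2019) give convex problems on which it fails to converge. Balles et al. (2020) connect sign descent to $\ell_\infty$ geometry and to Hessians concentrated on the diagonal. Chen et al. (2019) add noise before the sign. These works concern optimization.

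**Stability of sign-based methods.** Banerjee et al. (2022) bound the generalization error of a logistic noisy-sign method when the noise is large enough. The bound of Huang et al. (2026) for clean signSGD is exponential in $T$. Boudou et al. (2026) show that non-affine gradient aggregation cannot preserve Euclidean monotonicity on all convex losses, and they recover stability for a coordinate-wise rule on separable losses.

The closest work is Anonymous (2026), from which we take the difference lattice. Its upper bounds require positive noise, and its lower bounds concern one step. It also treats coupled coordinates in $\ell_1$, under a noise-weighted dominance condition. We work in $\ell_\infty$, where ordinary diagonal dominance is the classical criterion for a non-expansive flow (Söderlind, 2006).

**Lower bounds in convex learning.** Giving data points their own coordinates, and steering iterates with maximum-type terms, are established techniques (Shalev-Shwartz et al., 2010; Bassily et al., 2020; Amir et al., 2021). We use both. We know of no earlier generalization lower bound governed by divisibility among step sizes.

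## 3 PRELIMINARIES

Let $S=(z_1,\dots,z_n)\sim D^n$, and let $f:\mathbb R^d\times\mathcal Z\to\mathbb R$ be a jointly measurable loss with $\mathbb E|f(0,Z)|<\infty$. We write $R_D$ and $R_S$ for the population and empirical risks, and $\mathbb N=\{1,2,\dots\}$. A schedule is a deterministic sequence $\eta_1,\dots,\eta_T>0$. Put $\eta(J)=\sum_{t\in J}\eta_t$ and $\eta_{1:t}=\eta([t])$.

**Definition 1 (Clean and Gaussian signSGD).** *Let $W_0=0$ and*
$$W_t=W_{t-1}-\eta_t\operatorname{sign}\big(\nabla f(W_{t-1},z_{I_t})+\sigma G_t\big),$$
*with independent $I_t\sim\mathrm{Unif}([n])$ and $G_t\sim\mathcal N(0,I_d)$. Clean signSGD is the case $\sigma=0$. We use the one-bit convention $\operatorname{sign}(0)=1$.*

The convention matters only when $\sigma=0$; see Remark 1.

**Definition 2 (Generalization error).** *Set $\mathrm{gap}=\mathbb E[R_D(W_T)-R_S(W_T)]$ and $\mathrm{gen}=|\mathrm{gap}|$.*

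**Definition 3 (Divisibility profile).** *Let $\ell_t$ be the last index $u<t$ with $\eta_u/\eta_t\notin\mathbb N$, and let $\ell_t=0$ if there is none. Define*
$$\Lambda_n=\sum_{t=1}^T\eta_t\min\Big\{1,\frac{1+\ell_t}{n}\Big\}.$$

A schedule is nested exactly when every $\ell_t$ is zero.

**Definition 4 (Real gcd and Thomae's function).** *For positive reals, $\gcd(a_1,\dots,a_k)$ is the largest $g>0$ with every $a_i/g\in\mathbb N$, or $0$ if no such $g$ exists. Thomae's function is $\mathrm{Th}(\gamma)=\gcd(\gamma,1)$. It equals $1/\nu$ when $\gamma$ is rational with reduced denominator $\nu$, and $0$ when $\gamma$ is irrational.*

**Assumption 1 ($\ell_\infty$-Lipschitz continuity).** *For all $w,z$, $\|\nabla f(w,z)\|_1\le L$.*

**Assumption 2 (Diagonal dominance).** *Each $f(\cdot,z)$ is $C^2$, and $\partial^2_{jj}f\ge\sum_{k\ne j}|\partial^2_{jk}f|$ everywhere, for every $j$.*

Assumption 2 implies convexity and is preserved by sums. It holds for smooth separable convex losses and for smooth convex functions of $w_j\pm w_k$, such as Bradley–Terry losses and graph regularizers. It also holds for softmax cross-entropy as a function of the logits, where $L=2$ in every dimension.

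Let $\mathcal C_L$ be the class of problems $(f,D)$, in any dimension, that satisfy both assumptions. For a given $n$ and schedule, the worst-case error is
$$\mathcal E_\sigma=\sup_{(f,D)\in\mathcal C_L}\mathrm{gen}.$$

**Algorithmic stability.** Replace $z_r$ by an independent copy $z_r'$. Let $W_t'$ be the run on the new dataset with the same indices and noises.

**Lemma 1 (Consequence of Lemma 7 in Bousquet & Elisseeff, 2002).**
$$\mathrm{gen}\le\max_{r\in[n]}\mathbb E|f(W_T,z_r')-f(W_T',z_r')|.$$

## 4 GENERALIZATION ERROR AND THE ARITHMETIC OF THE STEP SIZES

We first give upper bounds, then show that their dependence on the schedule is sharp, and finally examine the effect of noise.

### 4.1 Upper Bounds for Clean and Gaussian SignSGD

**Theorem 1 (Separable losses need no divisibility).** *Let $f(w,z)=\sum_jf_j(w_j,z)$, where each $f_j(\cdot,z)$ is convex, differentiable and $L_1$-Lipschitz. For every nonincreasing schedule and every $\sigma\ge0$,*
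$$\mathrm{gen}\le\frac{L_1D_\sigma\,\eta_{1:T}}{n},\qquad D_\sigma=\min\Big\{2d,\ \frac{\sqrt{2/\pi}}{\sigma}\sup_{w,z,z'}\|\nabla f(w,z)-\nabla f(w,z')\|_1\Big\},$$
*with $D_0=2d$.*

This is the bound of Anonymous (2026, Theorem 3), now without nesting or noise. An isolated coordinate can overshoot, but never by more than the earlier step that separated the runs. For coupled coordinates, the schedule enters the bound.

**Theorem 2 (Upper bound).** *For every schedule and every $\sigma\ge0$,*
$$\mathcal E_\sigma\le2L\Lambda_n,\qquad \mathcal E_\sigma\le\frac{2L\,\eta_{1:T}}{n}+2L\sum_{t=1}^T\big(\eta_t-\gcd(\eta_1,\dots,\eta_t)\big).$$
*In both bounds, $n$ may be replaced by $n\max\{1,\sigma/L\}$.*

For nested steps this gives $2L\eta_{1:T}/n$. The bound needs no gradient margin and involves neither the dimension nor a smoothness constant. By comparison, the Hessian condition of Anonymous (2026, Corollary 8) requires off-diagonal sums to be smaller by the factor $e^{-G^2/(2\sigma^2)}$, where $G$ bounds the gradient coordinates. That condition forces separability as $\sigma\to0$. Appendix A contains the proofs.

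### 4.2 Matching Lower Bounds for Clean SignSGD

**Theorem 3 (Worst-case error of a schedule).** *For every $n$, $T$ and every schedule with $\eta_{t+1}\le2\eta_t$ for all $t<T$,*
$$\frac{L\Lambda_n}{25}\le\mathcal E_0\le2L\Lambda_n.$$
*For a nested schedule, $\mathcal E_0=2L\eta_{1:T}/n$ exactly.*

The hard losses are linear functions plus a data-independent $C^\infty$ regularizer whose gradient and Hessian are arbitrarily small. Their gap is positive, so the lower bound describes overfitting. Dimension $\mathcal O(nT^2)$ suffices if $25$ is replaced by $100$.

When $\ell_t=t-1$, the bound $2L\Lambda_n$ holds trivially for every loss satisfying Assumption 1. It allows the two runs to separate at full speed as soon as the replaced example is drawn. For such schedules, convexity, smoothness and diagonal dominance together improve the worst case by at most a constant factor.

For step decay, we can identify the leading constant.

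**Theorem 4 (Exact limit for step decay).** *Fix $a_1,\dots,a_m>0$, and let stage $k$ consist of $T_0$ steps of size $a_k$. As $n\to\infty$ and $T_0/n\to\infty$,*
$$\frac{\mathcal E_0}{2LT_0}\longrightarrow\sum_{k=1}^m\big(a_k-\gcd(a_1,\dots,a_k)\big).$$
*In particular, for two stages with decay factor $\gamma=a_1/a_2$,*
$$\frac{\mathcal E_0}{2La_2T_0}\longrightarrow1-\mathrm{Th}(\gamma).$$

The denominator $\nu$ of $\gamma$ has a direct meaning. The first stage can leave coordinates in $\nu$ different residue classes of the second-stage lattice. During the second stage, every coordinate except the highest can be pulled upward. The classes take turns in the lead, so the group advances on a fraction $1-1/\nu$ of the steps. Appendix B proves both theorems.

### 4.3 A Separation That Survives Gaussian Smoothing

Gaussian noise makes the expected update a smooth function of the gradient. However, the realized update still has the same length, so the lattice remains.

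**Theorem 5 (Integer versus non-integer decay).** *Fix $\sigma,L,a_1,a_2>0$. Take $T_0$ steps of size $a_1$, followed by $T_0$ steps of size $a_2$.*

1. *If $a_1/a_2\in\mathbb N$, then $\mathcal E_\sigma\le2L(a_1+a_2)T_0/n$.*
2. *If $a_1/a_2\notin\mathbb N$, there is $c>0$ such that, whenever $n$ and $T_0/n$ are sufficiently large, some two-dimensional problem in $\mathcal C_L$ has*
$$\mathrm{gap}\ge c\,T_0/\sqrt n.$$

*The constant $c$ and the smoothness constant of the loss depend only on $\sigma,L,a_1,a_2$.*

In the construction, the first stage records the sign of a sampling fluctuation in the residue class of $w_1-w_2$. The second stage converts that class into a velocity. An integer decay factor leaves only one class. The proof is in Appendix C.

## 5 CONSEQUENCES FOR COMMON SCHEDULES

Table 2 evaluates $\Lambda_n$ for standard schedules. By Theorem 3, each entry is tight up to absolute constants.

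Table 2: Worst-case generalization error of clean signSGD on $\mathcal C_L$.

| Schedule | $\ell_t$ | Order of $\mathcal E_0/L$ |
|---|---|---|
| Constant $\eta$ | $0$ | $\eta T/n$ |
| Warm-up $\eta\min\{1,t/T_w\}$, $T_w\le T$ | $\min\{t,T_w\}-1$ | $\eta T\min\{1,T_w/n\}$ |
| $c/\sqrt t$ | $t-1$ | $c\sqrt T\min\{1,T/n\}$ |
| $c/\sqrt t$, rounded down to a power of two | $0$ | $c\sqrt T/n$ |
| Harmonic $c/t$, $T\le n$ | $t-1$ for $t\ge3$ | $cT/n$ |
| Dyadic $c\,2^{-\lfloor\log_2t\rfloor}$ | $0$ | $c\log(2T)/n$ |

Rounding down to powers of two makes any nonincreasing schedule nested, and changes each step by less than a factor of two. For $c/\sqrt t$, it reduces the worst-case error by a factor of order $\min\{n,T\}$. The last two rows are the schedules in the synthetic experiments of Anonymous (2026). They agree within a factor of two, yet one error is linear in $T$ and the other is logarithmic.

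## 6 CONCLUSION

Divisibility of step sizes is unnecessary for the stability of signSGD on separable convex losses. On diagonally dominant losses it determines the worst-case generalization error, and the distinction persists under Gaussian noise. Our lower bounds use losses designed for the schedule, and we do not claim that typical training problems attain them. For $\sigma>0$, the exact worst case of a non-nested schedule remains open.

## A UPPER BOUNDS

Throughout this appendix, fix the replaced position $r$ and put $h_t=W_t-W_t'$.

### A.1 Proof of Theorem 1

At step $t$, evaluate the noisy sign vector at $W'_{t-1}$ using the $I_t$-th sample of each dataset. Let $e_{t,j}\in\{0,2\}$ be the absolute difference of the two $j$-th signs. It vanishes unless $I_t=r$. Since
$$\mathbb E|\operatorname{sign}(a+\sigma G)-\operatorname{sign}(b+\sigma G)|\le\sqrt{2/\pi}\,|a-b|/\sigma \tag{1}$$
for $\sigma>0$, we have $\mathbb E\sum_je_{t,j}\le D_\sigma/n$.

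We show by induction that $|h_{t,j}|\le B_t:=\sum_{u\le t}\eta_ue_{u,j}$. First update both runs with the sample $z_{I_t}$.

- If $h_{t-1,j}=0$, the difference stays zero by separability.
- Otherwise, convexity orders the two signs, so the absolute difference becomes $|h_{t-1,j}|$ or $\big||h_{t-1,j}|-2\eta_t\big|$. Here $B_{t-1}>0$, and hence $B_{t-1}\ge2\eta_t$ because the steps are nonincreasing. Both values are therefore at most $B_{t-1}$.

Switching the second run to its own sample adds at most $\eta_te_{t,j}$, which completes the induction. Thus $\mathbb E\|h_T\|_1\le D_\sigma\eta_{1:T}/n$, and Lemma 1 gives the result. ∎

### A.2 Proof of Theorem 2

Call step $t$ a *disagreement* if $I_t=r$ and the samples $z_r,z_r'$ give different noisy sign vectors at $W'_{t-1}$. By (1) and Assumption 1, this has probability at most $1/n_\sigma$, where $n_\sigma=n\max\{1,\sigma/L\}$. At any other step, both runs move as if they used the sample $z_{I_t}$.

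Let $\tau$ be the first disagreement, and let $\Delta_t=\|h_t\|_\infty-\|h_{t-1}\|_\infty$. We always have $\Delta_t\le2\eta_t$, and $\Delta_t=0$ for $t<\tau$.

Suppose $t>\tau$ is not a disagreement. Each coordinate of $h_{t-1}$ is an integer combination of $2\eta_\tau,\dots,2\eta_{t-1}$. Lemma 2 below gives
$$\Delta_t\le2\big(\eta_t-\gcd(\eta_\tau,\dots,\eta_t)\big), \tag{2}$$
and this inequality is trivial when the gcd is zero.

The right side of (2) vanishes if $\tau>\ell_t$. Hence $\Delta_t>0$ requires a disagreement at one of the steps $1,\dots,\ell_t,t$. A union bound gives $\mathbb E\|h_T\|_\infty\le2\Lambda_{n_\sigma}$.

Also, $\gcd(\eta_\tau,\dots,\eta_t)\ge\gcd(\eta_1,\dots,\eta_t)$, so
$$\mathbb E\Delta_t\le2\eta_t/n_\sigma+2\big(\eta_t-\gcd(\eta_1,\dots,\eta_t)\big).$$
Both bounds now follow from Lemma 1 and Assumption 1. ∎

**Lemma 2 (Overshoot on a lattice).** *Let $F$ satisfy Assumption 2, fix $\xi\in\mathbb R^d$, and put $\mathcal T(w)=w-\eta\operatorname{sign}(\nabla F(w)+\xi)$. If $0<g\le\eta$ and $w-w'\in2g\mathbb Z^d$, then*
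$$\|\mathcal T(w)-\mathcal T(w')\|_\infty\le\|w-w'\|_\infty+2(\eta-g).$$

#### A.2.1 Proof of Lemma 2

Put $h=w-w'$ and $M=\|h\|_\infty$. If $h_j=M$, then
$$\partial_jF(w)-\partial_jF(w')\ge M\int_0^1\Big(\partial_{jj}^2F-\sum_{k\ne j}|\partial_{jk}^2F|\Big)(w'+sh)\,ds\ge0.$$
The signs are then ordered, so the $j$-th difference does not increase. If $h_j<M$, then $h_j\le M-2g$, and the new difference is at most $M-2g+2\eta$. Exchanging $w$ and $w'$ gives the bound from below. ∎

**Remark 1 (Ties).** No partial derivative vanishes along the runs in Appendix B, so the lower bounds hold under any convention for $\operatorname{sign}(0)$. The stability argument above needs the one-bit convention or the absence of ties.

To see this, take $\operatorname{sign}(0)=0$, $\sigma=0$ and a constant step $\eta$. Let $f(w,z)=\varphi(w_1-w_2)+zw_1+w_2$, where $\varphi'$ is odd and nondecreasing with $\varphi'(\eta)=2$. On the dataset $(1,\dots,1)$, both coordinates decrease forever. If one sample is changed to $0$, its first draw makes $w_1-w_2=\eta$. Afterwards this difference alternates between $\pm\eta$ while $w_1+w_2$ stays fixed, so the runs separate at a linear rate.

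## B LOWER BOUNDS FOR CLEAN SIGNSGD

We reduce both lower bounds to a combinatorial process. Fix a head start $H>0$ and a starting step $s\in[T]$. Put $\mathcal A^s_{s-1}=\{\emptyset\}$, and define recursively
$$M_t^s=\max\Big\{H,\max_{J\in\mathcal A_t^s}\eta(J)\Big\},\qquad \mathcal A_t^s=\mathcal A_{t-1}^s\cup\big\{J\cup\{t\}:J\in\mathcal A_{t-1}^s,\ \eta(J)<M_{t-1}^s\big\}.$$
We call these sets *admissible* and call $\eta(J)$ the *weight* of $J$. A set may take the next step whenever its weight is strictly below the current record. Subsets of admissible sets are admissible.

### B.1 Proof of Theorem 3

Theorem 2 gives the upper bounds. For the lower bounds, we use Lemmas 3 and 4 of Section B.3 with $H=\min_t\eta_t$.

Lemma 3(a) gives $\mathbb EY\ge\eta_{1:T}/n$. Letting $\lambda\to L$ and $N\to\infty$ proves the statement for nested schedules.

For the general case, let $\tau$ be the first step with $I_\tau=1$. When $\tau<T$, apply Lemma 3(c) and Lemma 4 with $s=\tau+1$. This gives
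$$\mathbb EY\ge\frac1{24}\sum_t\eta_t\,\mathbb P(\tau\le\ell_t-1)\ge\frac1{48}\sum_t\eta_t\min\Big\{1,\frac{(\ell_t-1)_+}{n}\Big\}.$$
Since $\min\{1,(1+\ell)/n\}\le2/n+\min\{1,(\ell-1)_+/n\}$, the two estimates yield $\Lambda_n\le50\,\mathbb EY$. Hence
$$\mathrm{gap}\ge\lambda(1-n/N)\Lambda_n/25.$$
Let $\lambda\to L$ and $N\to\infty$. The choice $\lambda=L/2$, $N=2n$ gives the constant $100$ in dimension $\mathcal O(nT^2)$. ∎

### B.2 Proof of Theorem 4

The second bound of Theorem 2 gives the upper limit.

For the lower limit, fix integers $P_k$ as in Lemma 5. Take the head start $H$ supplied by that lemma for $k=m$ and $K=1$, and put $s=\lfloor T_0/2\rfloor+1$. In Lemma 3, the variable $C_{s-1}/a_1$ is binomial with parameters $\lfloor T_0/2\rfloor$ and $1/n$. Therefore $\mathbb P(C_{s-1}\ge H)\to1$.

Lemma 3(b), with $\lambda\to L$ and $N\to\infty$, now gives
$$\liminf\frac{\mathcal E_0}{2LT_0}\ge\sum_{k=1}^ma_k(1-1/P_k).$$
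Write $g_k=\gcd(a_1,\dots,a_k)$. Choose $P_k=a_k/g_k$ when $g_k>0$, and let $P_k\to\infty$ otherwise. ∎

### B.3 Supporting Lemmas

**Lemma 3 (Realization by a loss).** *Fix a schedule, $H>0$, $0<\lambda<L$ and an integer $N>n$. There is a problem in $\mathcal C_L$ of dimension $\mathcal O(NT^2)$, and a random variable $Y\ge0$, such that clean signSGD satisfies*
$$\mathrm{gap}\ge2\lambda(1-n/N)\,\mathbb EY.$$
*With $C_t=\sum_{u\le t}\eta_u\mathbf 1\{I_u=1\}$, the following hold for every $s\in[T]$.*

*(a) $Y\ge C_T$.*

*(b) If $C_{s-1}\ge H$, then $Y\ge M_T^s-\max_t\eta_t$.*

*(c) Suppose $H=\min_t\eta_t$ and $\eta_{t+1}\le2\eta_t$ for all $t<T$. If $C_{s-1}\ge H$, then $Y\ge M_T^s/3$.*

**Lemma 4 (Growth for an arbitrary schedule).** *For every $H>0$ and $s\in[T]$,*
$$M_T^s\ge\frac18\sum_{t:\,\ell_t\ge s}\eta_t.$$

**Lemma 5 (Growth for step decay).** *Consider the schedule of Theorem 4, with $s=\lfloor T_0/2\rfloor+1$. Let $P_1,\dots,P_m\in\mathbb N$ satisfy $P_i\gcd(a_1,\dots,a_i)\le a_i$. For every $k\le m$ and $K\in\mathbb N$, there are constants $H,C$ with the following property. For all large $T_0$, some $J\in\mathcal A^s_{kT_0}$ has at least $K$ elements in each of the first $k$ stages, and*
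$$\eta(J)\ge T_0\sum_{i\le k}a_i(1-1/P_i)-C.$$

The last lemma builds the regularizer. The *height* $y_j(t)$ of a coordinate is the total size of the steps up to $t$ at which it rose. Thus $W_{t,j}=2y_j(t)-\eta_{1:t}$, and all heights lie in the finite set $\Sigma=\{\eta(J):J\subseteq[T]\}$. A *clause* for coordinate $j$ is a conjunction of inequalities $y_j-y_k\le c_k$ over distinct indices $k<j$. The empty clause always holds.

**Lemma 6 (Prescribing signs).** *Assign finitely many clauses to each of $d_0$ coordinates. There is a $C^\infty$ diagonally dominant function $F:\mathbb R^{d_0}\to\mathbb R$, with bounded gradient and Hessian, that has the following property. At every point $w=2y-x\mathbf 1$ with $y\in\Sigma^{d_0}$ and $x\in\mathbb R$, we have $\partial_jF(w)<0$ if some clause of $j$ holds, and $\partial_jF(w)>0$ otherwise.*

#### B.3.1 Proof of Lemma 3

**Coordinates of one block.** We use the following coordinates, in this order.

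1. A *floor*, with no clauses.
2. A *ceiling*, with the empty clause.
3. A *counter* $\mathsf c$, with no clauses.
4. A *runner* $(s,t)$ for each $1\le s\le t\le T$, ordered by $t$.
5. An *output* $\mathsf o$.

For runner $(s,t)$, choose a set $J\in\mathcal A_t^s$ of maximum weight. For each $u\in J$, put $b_u=\eta(J\cap[u-1])$ and give the runner, whose height we denote by $y$, the clause
$$y-y_{\rm floor}\le b_u,\qquad y-y_{\rm ceiling}\le b_u-\eta_{1:u-1},\qquad y-y_{\rm ref}\le b_u-M^s_{u-1}. \tag{3}$$
Here ref is the counter if $M_{u-1}^s=H$, and runner $(s,u-1)$ otherwise. Admissibility gives $b_u<M_{u-1}^s$.

For each $k$ that is the counter or a runner, give the output the clause $y_{\mathsf o}<y_k$. Since $\Sigma$ is finite, this strict inequality can be written in the required form. Let $F$ be the function supplied by Lemma 6.

**The loss.** Take $N$ blocks $w^1,\dots,w^N$, let $D$ be uniform on $[N]$, and put $\lambda'=(L-\lambda)/2$. Define
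$$f(w,z)=-\lambda w^z_{\mathsf o}-\lambda'w^z_{\mathsf c}+\varepsilon\sum_{\zeta=1}^NF(w^\zeta),$$
where $\varepsilon>0$ satisfies $\varepsilon N\sup\|\nabla F\|_1<\min\{\lambda,\lambda'\}$. This problem belongs to $\mathcal C_L$.

Say that block $\zeta$ is *hit* at step $t$ if $z_{I_t}=\zeta$. A coordinate rises exactly when one of its clauses holds, except that the counter and output also rise at every hit. In particular, $y_{\rm floor}(t)=0$ and $y_{\rm ceiling}(t)=\eta_{1:t}$.

**Before the first hit.** While the counter and all runners have height zero, the last inequality of (3) fails. Thus the counter, runners and output remain at height zero until their block is hit.

**Runners follow their sets.** Suppose $y_{\mathsf c}(s-1)\ge H$. We claim that, during steps $1,\dots,t$, runner $(s,t)$ rises exactly at the steps of its set $J$. We use induction on $t$ and, for fixed $t$, on the step $v\le t$. Before step $v$, the runner has height $y=\eta(J\cap[v-1])$.

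If $v\in J$, consider clause $v$. Its first two inequalities are equalities. The third holds because $y_{\rm ref}(v-1)\ge M^s_{v-1}$, by the assumption on the counter or by induction on $t$. So the runner rises.

Now let $v\notin J$. A clause $u<v$ fails its first inequality, since $y\ge b_u+\eta_u$. For a clause $u>v$, the second inequality reads
$$\eta(\{v,\dots,u-1\})\le\eta(J\cap\{v,\dots,u-1\}),$$
which is false. This proves the claim.

Let $Q_t$ be the largest height among the counter and the runners after step $t$. We have shown that
$$y_{\mathsf c}(s-1)\ge H\quad\Longrightarrow\quad Q_t\ge M_t^s\ \text{ for all }t\ge s. \tag{4}$$

**The output.** Let $Y=y_{\mathsf o}(T)$ in block $z_1$. This block is hit whenever $I_t=1$. That proves (a), and also gives $y_{\mathsf c}(t)\ge C_t$.

If the output rises at every step, then $Y\ge Q_T$, and (b) and (c) follow from (4). Otherwise, let $v$ be the last step at which it does not rise. Then $v$ is not a hit, and $y_{\mathsf o}(v-1)\ge Q_{v-1}$. Since $Q_t-Q_{t-1}\le\eta_t$,
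$$Y\ge Q_{v-1}+\sum_{t>v}\eta_t\ge Q_T-(Q_v-Q_{v-1}). \tag{5}$$
Together with (4), this proves (b).

For (c), if no hit precedes $v$, then $Q_v=0$ and (5) gives $Y\ge Q_T$. Otherwise $Q_{v-1}\ge\eta_{v-1}$. Indeed, either step $v-1$ is a hit, or an earlier hit lets us apply (4) with $s=t=v-1$. Consequently
$$Q_v-Q_{v-1}\le\eta_v\le2\eta_{v-1}\le2Q_{v-1}\le2Y.$$
By (5), $Q_T\le3Y$, and (4) proves (c).

**The gap.** Let $\hat p_\zeta$ be the frequency of $\zeta$ in $S$. The regularizer cancels from the gap, and $\sum_\zeta(\hat p_\zeta-1/N)=0$. Therefore
$$R_D(W_T)-R_S(W_T)=2\sum_\zeta\Big(\hat p_\zeta-\frac1N\Big)\big(\lambda y^\zeta_{\mathsf o}(T)+\lambda'y^\zeta_{\mathsf c}(T)\big).$$
If $\zeta$ is absent from $S$, both heights vanish. Otherwise $\hat p_\zeta-1/N\ge(1-n/N)\hat p_\zeta$. The right side is thus at least
$$2\lambda(1-n/N)\,\frac1n\sum_{i=1}^ny_{\mathsf o}^{z_i}(T).$$
Taking expectations and using exchangeability completes the proof. ∎

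#### B.3.2 Proof of Lemma 4

We grow two admissible sets at random. After step $s$, let $A=\{s\}$ and $B=\emptyset$. Write $\delta_t=\eta(A)-\eta(B)$ after step $t$.

Call a step $t>s$ *blocked* if $|\delta_{t-1}|=\eta_t$, and do nothing at such a step. At any other step, add $t$ to the lighter set with probability $1/2$. The weights never become equal, so both sets remain admissible.

Fix $t$ with $u:=\ell_t\ge s$, so that $\eta_u\notin\eta_t\mathbb Z$. If $u=s$ or $u$ is blocked, then $|\delta_u|=\eta_u$. Otherwise, given the past, $\delta_u$ has two equally likely values that differ by $\eta_u$, and at most one of them lies in $\eta_t\mathbb Z$. Hence
$$\mathbb P(\delta_u\notin\eta_t\mathbb Z)\ge1/2.$$

All step sizes strictly between indices $u$ and $t$ are multiples of $\eta_t$. On the event above we therefore have $\delta_{t-1}\notin\eta_t\mathbb Z$, and $t$ is not blocked. So $t$ is added to one of the sets with probability at least $1/4$. It follows that
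$$2M_T^s\ge\mathbb E[\eta(A)+\eta(B)]\ge\frac14\sum_{t:\,\ell_t\ge s}\eta_t.\qquad∎$$

#### B.3.3 Proof of Lemma 5

We use induction on $k$. For $k=1$ we have $P_1=1$. Take $H=Ka_1$ and $J=\{s,\dots,s+K-1\}$.

Let $k>1$, $P=P_k$ and $g=\gcd(a_1,\dots,a_k)$. Consider the nonnegative integer combinations of $a_1,\dots,a_{k-1}$ modulo $a_k$. If $g>0$, they form the finite group $g\mathbb Z/a_k\mathbb Z$, which has $a_k/g$ elements. If $g=0$, some $a_i/a_k$ is irrational, and there are infinitely many of them.

We can therefore choose $P$ vectors $v\in\mathbb Z_{\ge0}^{k-1}$ whose sums $\sum_iv_ia_i$ are distinct modulo $a_k$. By adding a common integer to their first entries, we make every sum at least $Ka_k$. Let $V$ be their largest entry.

Take the set $J$ given by the induction hypothesis with $K+V$ in place of $K$. For each chosen vector $v$, form a subset of $J$ by deleting $v_i$ elements from each stage $i<k$. These $P$ sets are admissible and keep at least $K$ elements in each earlier stage. Their weights are distinct modulo $a_k$ and lie in $[\eta(J)-C',\,\eta(J)-Ka_k]$, where $C'$ does not depend on $T_0$.

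Add the first $K$ steps of stage $k$ to every set. This is allowed because, before each addition, the weights are below $\eta(J)$. Add each later step of the stage to every set except the currently heaviest. This is allowed because the weights remain distinct.

Each later step increases the average weight by $a_k(1-1/P)$. At the end of the stage, the heaviest set has weight at least
$$\eta(J)-C'+(T_0-K)a_k(1-1/P),$$
which completes the induction. ∎

#### B.3.4 Proof of Lemma 6

Since $\Sigma$ is finite, there is $\delta>0$ such that every violated inequality is violated by at least $2\delta$. For a clause $a$ of coordinate $j$, set
$$\psi_a(w)=\frac1\beta\log\Big(e^{-\beta w_j}+\sum_ke^{-\beta(w_k+2c_k+2\delta)}\Big),$$
where $k$ ranges over the inequalities of the clause. Its gradient is $-\pi$ for a probability vector $\pi$. Its Hessian is $\beta(\operatorname{diag}\pi-\pi\pi^\top)$, which is bounded and diagonally dominant. At the points in question,
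$$-\partial_j\psi_a=\Big(1+\sum_ke^{2\beta(y_j-y_k-c_k-\delta)}\Big)^{-1}.$$
As $\beta\to\infty$, this tends uniformly to $1$ where the clause holds and to $0$ where it fails.

Put $\Psi_j=\frac12w_j+\sum_a\psi_a$, summing over the clauses of $j$. For large $\beta$, the derivative $\partial_j\Psi_j$ has the required sign and has absolute value at least $1/4$.

Let $A$ bound $\|\nabla\Psi_j\|_1$ for all $j$. Choose $\rho\in(0,1)$ with $A\rho/(1-\rho)<1/4$, and set $F=\sum_j\rho^j\Psi_j$. The terms with index below $j$ do not involve $w_j$. Those with index above $j$ contribute less than $\rho^j/4$ in absolute value to $\partial_jF$. Thus $\partial_jF$ has the sign of $\partial_j\Psi_j$. ∎

## C PROOF OF THEOREM 5

Part 1 follows from Theorem 2. For part 2, let $\gamma=a_1/a_2\notin\mathbb N$. It suffices to bound $\liminf\sqrt n\,\mathrm{gap}/T_0$ below by a fixed positive constant, along every sequence with $n\to\infty$ and $T_0/n\to\infty$.

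### C.1 The problem

Put $b=L/4$ and $q(x)=2\Phi(x/\sigma)-1$, where $\Phi$ is the standard normal CDF. The samples take values in $\{1,-2\}$. Write $\mathbb E_p$ for expectation when $z=1$ has probability $p$, and define
$$v(p)=\mathbb E_p[q(bz+2b)-q(bz-2b)]=p\big(q(3b)+q(b)\big)+(1-p)q(4b),$$
$$\mu(x,p)=\mathbb E_p[q(bz+x)+q(bz-x)],\qquad B(p)=\mu(0,p)-\mu(2b,p).$$
The function $q$ is odd, increasing, and strictly concave on $[0,\infty)$. Hence $v$ is positive and strictly increasing, and $B(1)=3q(b)-q(3b)>0$. Fix $\theta\in(0,1)$ with $B(\theta)>0$, and let $D$ give probability $\theta$ to $z=1$.

Let $0<\delta<\min\{a_1,a_2\}$ be a constant chosen below. Let $\varphi'$ be smooth, odd and nondecreasing, with $\varphi'=2b$ on $[\delta,\infty)$. Define
$$f(w,z)=\varphi(w_1-w_2-u_*)-bz(w_1+w_2),\qquad u_*=2a_1\lfloor T_0v(\theta)/2\rfloor.$$
This loss is diagonally dominant, and $\|\nabla f\|_1=2\max\{|\varphi'|,b|z|\}\le L$.

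Put $U_t=W_{t,1}-W_{t,2}-u_*$ and $V_t=W_{t,1}+W_{t,2}$. From now on, $p$ is the fraction of ones in $S$. Then
$$\mathrm{gap}=3b\,\mathbb E[(p-\theta)V_{2T_0}],\qquad \mathbb E[V_t-V_{t-1}\mid S,W_{t-1}]=\eta_t\,\mu(\varphi'(U_{t-1}),p). \tag{6}$$

### C.2 The chain on the lattice

Fix $S$ and a step size $\eta\in\{a_1,a_2\}$. When $U\in2\eta\mathbb Z$, the process $U/(2\eta)$ is a birth–death chain whose transitions depend on neither $\eta$ nor $\delta$. From a nonzero state, it moves toward zero with probability $r_-$ and away with probability $r_+$. From zero, it moves to each neighbor with probability $r_0$. These probabilities and the holding probabilities are all positive.

The two signs are independent given the sampled $z$, so
$$r_--r_+=\frac{v(p)}2,\qquad r_-+r_+=\frac{1-\mathbb E_p[q(bz-2b)q(bz+2b)]}2\ge\frac12,\qquad 2r_0=\frac{1-\mathbb E_p[q(bz)^2]}2<\frac12.$$
With $\rho=r_+/r_-<1$, the stationary law satisfies $\pi_p(k)=\pi_p(0)(r_0/r_-)\rho^{|k|-1}$ for $k\ne0$.

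Started at zero, the chain converges to $\pi_p$ in total variation. The convergence is uniform over $p\in[0,1]$ by Dini's theorem, because the distance is continuous in $p$ and nonincreasing in time.

Let $\mathcal K=\{k\in\mathbb Z:\gamma k\in\mathbb Z\}$. We claim that
$$\alpha_+:=\pi_\theta(\mathcal K)>\mathrm{Th}(\gamma)=:\alpha_-. \tag{7}$$
For irrational $\gamma$, this says that $\pi_\theta(0)>0$. Otherwise $\mathcal K=\nu\mathbb Z$ with $\nu\ge2$. The Fourier transform of $\pi_\theta$ satisfies
$$\frac{\hat\pi_\theta(\omega)}{\pi_\theta(0)}=1+\frac{2r_0}{r_-}\cdot\frac{\cos\omega-\rho}{1-2\rho\cos\omega+\rho^2}\ge1-\frac{2r_0}{r_-+r_+}>0,$$
since the second fraction is increasing in $\cos\omega$. Therefore $\pi_\theta(\nu\mathbb Z)=\nu^{-1}\sum_{j=0}^{\nu-1}\hat\pi_\theta(2\pi j/\nu)>1/\nu$, which proves (7).

### C.3 The first stage

Condition on a sequence of datasets with $\sqrt n(p-\theta)\to x\ne0$, and put $K=U_{T_0}/(2a_1)$.

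The chain starts at $-\lfloor T_0v(\theta)/2\rfloor$. Until it reaches zero, it is a random walk with bounded i.i.d. increments of mean $v(p)/2$. Continue it beyond $T_0$ if necessary. By Kolmogorov's maximal inequality, its hitting time of zero is
$$\frac{T_0v(\theta)}{v(p)}+\mathcal O_{\mathbb P}(\sqrt{T_0})=T_0-\Big(\frac{v'(\theta)}{v(\theta)}x+o_{\mathbb P}(1)\Big)\frac{T_0}{\sqrt n},$$
where we used $T_0/n\to\infty$. Thus both $|K|$ and the number of first-stage visits to zero are $o_{\mathbb P}(T_0)$. Since $\mu$ is even in its first argument, (6) gives
$$\mathbb E[V_{T_0}\mid S]/T_0\to a_1\mu(2b,\theta).$$

If $x>0$, the time remaining after the first visit to zero tends to infinity in probability. The law of $K$ then tends to $\pi_\theta$ in total variation.

If $x<0$, then $K$ agrees with the unrestricted random walk with probability tending to one. For each integer $j$ with $j\gamma\notin\mathbb Z$, the characteristic function of one increment at $2\pi j\gamma$ has modulus bounded away from one. By Weyl's criterion, $\gamma K\bmod1$ tends in law to the uniform distribution on the closed subgroup of $\mathbb R/\mathbb Z$ generated by $\gamma$.

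In both cases,
$$\mathbb P(K\in\mathcal K\mid S)\to\alpha_\pm,\qquad \limsup\,\mathbb P\Big(0<\operatorname{dist}(\gamma K,\mathbb Z)<\frac{\delta}{2a_2}\ \Big|\ S\Big)\le\epsilon(\delta), \tag{8}$$
where $\pm$ is the sign of $x$. The two limit laws do not depend on $\delta$ or $|x|$. We may therefore choose $\epsilon(\delta)$ independently of $x$, with $\epsilon(\delta)\to0$ as $\delta\to0$.

### C.4 The second stage and the gap

During the second stage, $U/(2a_2)$ stays in $\gamma K+\mathbb Z$. There are three cases.

- If $K\in\mathcal K$, it is the chain of Section C.2, started at distance $o_{\mathbb P}(T_0)$ from zero. It reaches zero in $o_{\mathbb P}(T_0)$ steps, so its expected fraction of time at zero tends to $\pi_\theta(0)$.
- If $\operatorname{dist}(\gamma K,\mathbb Z)\ge\delta/(2a_2)$, then $|\varphi'(U)|=2b$ throughout the stage.
- The probability of the remaining case is controlled by (8).

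Combine these cases with (6) and $|\mu|\le2$. Up to an error of at most $4a_2\epsilon(\delta)+o(1)$, the quantity $\mathbb E[V_{2T_0}\mid S]/T_0$ equals
$$m_\pm:=(a_1+a_2)\mu(2b,\theta)+a_2B(\theta)\pi_\theta(0)\alpha_\pm.$$

By (7), $\kappa:=(m_+-m_-)/4$ is positive. Fix $\delta$ with $4a_2\epsilon(\delta)\le\kappa$, and put
$$X_n=\sqrt n(p-\theta),\qquad Z_n=\frac{\mathbb E[V_{2T_0}\mid S]}{T_0}-\frac{m_++m_-}{2}.$$
The variable $Z_n$ is a uniformly bounded function of $X_n$. We have shown that $X_n\to x\ne0$ implies $\liminf X_nZ_n\ge\kappa|x|$.

Finally, $X_n$ has mean zero, is uniformly integrable, and tends in law to $X\sim\mathcal N(0,\theta(1-\theta))$. Skorokhod's representation theorem, Fatou's lemma and (6) give
$$\liminf\frac{\sqrt n}{T_0}\,\mathrm{gap}=3b\liminf\mathbb E[X_nZ_n]\ge3b\kappa\,\mathbb E|X|>0.$$
The parameters $\theta,\delta,\kappa$ and the function $\varphi$ depend only on $\sigma,L,a_1,a_2$. This completes the proof. ∎
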